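\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\HB{{\mathrm{\scriptscriptstyle HB}}}
\def\PHB{{\mathrm{\scriptscriptstyle PHB}}}

\title{On the Correlation Threshold for Borrowing of Information in Hierarchical Bayesian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Bhattacharya and Pati compare a hierarchical and a partial-hierarchical Bayes estimator of $d\ge5$ equicorrelated normal means, each observed $n$ times. Their main theorem states that the difference of the integrated risks increases with the correlation on $(0,1)$ and changes sign once, at a point $\rho^\ast$ of an explicit interval $(\rho_L,\rho_U)$. We give a short proof, with one necessary correction. The risk difference is expressed through a single beta variable, after which elementary moment inequalities suffice. The correction concerns the inequality $\rho^\ast<\rho_U$, which we show to be false for every $d\ge5$ and $n\ge1$. All other assertions are proved at full strength. The interval is replaced by the formula $\rho^\ast=(1+1/n)/m_d$, where $m_d$ does not depend on $n$ and $\max\{2,d-4\}<m_d<d-2$.
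\end{abstract}

\section{Introduction}

Hierarchical models allow related groups to inform one another through shared hyperparameters. In the normal-means problem, a shared location turns shrinkage toward the origin \citep{JS} into shrinkage toward the grand mean \citep{Lindley}. Learning the location has a cost, and it is natural to ask how strongly the groups must be related for that cost to be recovered.

\citet{GBP} study this question by averaging the quadratic risk over Gaussian effects with common correlation $\rho$. Their Theorem 1 states that the deeper hierarchy wins exactly when $\rho$ exceeds a threshold $\rho^\ast$. Their argument, the only one we know of, first computes the risk for fixed effects through a Poisson mixture of chi-squared laws. It then integrates out the effects using determinant identities. The resulting integral is analyzed through mixed partial derivatives, incomplete beta functions and an implicitly defined mean-value point.

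In this article we work directly with the marginal law of the data, which is a centered Gaussian law with at most two distinct eigenvalues. Separating length from direction shows that the comparison depends only on $E(1+xW)^{-1}$, where $x$ increases with $\rho$ and $W$ is a positive variable whose law involves neither $\rho$ nor $n$. Uniqueness of the threshold is then immediate, and the remaining assertions follow from moments of $W$.

The devices behind this reduction are classical. Evaluating Bayes risks of Stein-type rules under the marginal law goes back to \citet{EMa}, and \citet{EMb} consider the related choice between separate and combined shrinkage of two groups. The factorization into a chi-squared variable and independent Dirichlet weights is used for integrated risks with unequal marginal variances by \citet[proof of Theorem 3.1]{MBG}. Our contribution is the resulting short proof and the correct location of the threshold. The upper bound for $\rho^\ast$ stated by \citet{GBP} is false, so their theorem cannot be proved verbatim. We prove every other part of it, disprove that bound, and supply a valid one. No result of their paper is used in the proofs.

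Section 2 fixes the model, and Section 3 states the results. Section 4 gives numerical illustrations, and Section 5 closes with some remarks. All proofs are in the Appendix.

\section{Hierarchical Bayes Estimation of Normal Means}

Let $d\ge5$ and $n\ge1$. Given $\mu\in\mathbb R^d$, we observe independent variables $Y_{ij}\sim N(\mu_j,1)$ for $1\le i\le n$ and $1\le j\le d$. Write $\bar Y_j$ for the group means and $\bar Y$ for their average. The partial-hierarchical Bayes (PHB) prior draws the $\mu_j$ independently from $N(0,\tau^2)$. The hierarchical Bayes (HB) prior draws them from $N(\eta,\tau^2)$ and gives $\eta$ a flat prior. Estimating $\tau^2$ from the data leads to
\begin{equation}\label{est}
\begin{aligned}
\hat\mu_{j,\PHB}&=\bar Y_j-\frac{d-2}{n\sum_l\bar Y_l^2}\,\bar Y_j,\\
\hat\mu_{j,\HB}&=\bar Y_j-\frac{d-3}{n\sum_l(\bar Y_l-\bar Y)^2}\,(\bar Y_j-\bar Y).
\end{aligned}
\end{equation}
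The true effects are generated as $\mu\sim N_d(0,\Sigma)$. The integrated risk of an estimator is $R(\hat\mu,\Sigma)=E\|\hat\mu-\mu\|^2$, with the expectation taken over both the effects and the data. With $1_d$ the vector of ones, the case of main interest is
\[
\Sigma_d(\rho)=(1-\rho)I_d+\rho1_d1_d^\T,\qquad -\frac1{d-1}<\rho<1,
\]
and the gain from the additional level of hierarchy is
\[
H(\rho)=R(\hat\mu_\PHB,\Sigma_d(\rho))-R(\hat\mu_\HB,\Sigma_d(\rho)).
\]

The only result we need from shrinkage theory is the usual risk identity \citep{JS,Stein}, which is also the starting point of \citet{GBP}. If $V\sim N_k(\theta,I_k)$ and $k\ge3$, then
\begin{equation}\label{js}
E\bigg\|V-\frac{k-2}{\|V\|^2}V-\theta\bigg\|^2=k-(k-2)^2E\|V\|^{-2}.
\end{equation}

\section{Integrated Risk Comparisons}

Proposition \ref{risk} gives the two risks, and Theorem \ref{main} compares them under compound symmetry. Proposition \ref{false} deals with the erroneous endpoint, and Corollary \ref{pert} treats a perturbed covariance.

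We first introduce the variable on which the comparison rests. For independent standard normal variables $Z_1,\dots,Z_d$, put
\begin{equation}\label{defs}
S=\sum_{j=1}^dZ_j^2,\qquad W=\frac{dZ_1^2}{S},\qquad F(x)=E\frac1{1+xW}\quad(x>-1/d).
\end{equation}
Thus $W/d$ has the $\mathrm{Beta}(1/2,(d-1)/2)$ law. The length and direction of a standard normal vector are independent, so $S$ and $W$ are independent. Taking moments in $SW=dZ_1^2$ therefore gives
\begin{equation}\label{mom}
EW=1,\qquad EW^2=\frac{3d}{d+2}<3.
\end{equation}

\begin{proposition}\label{risk}
Suppose that $I_d+n\Sigma=a(I_d+x1_d1_d^\T)$, where necessarily $a>0$ and $x>-1/d$. Then
\[
R(\hat\mu_\HB,\Sigma)=\frac dn-\frac{d-3}{na},\qquad
R(\hat\mu_\PHB,\Sigma)=\frac dn-\frac{d-2}{na}F(x).
\]
\end{proposition}

Hence the hierarchical estimator wins exactly when $F(x)$ is below
\[
c_d=\frac{d-3}{d-2}.
\]
Before stating the theorem, we record the endpoints defined in display (10) of \citet{GBP}:
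\begin{equation}\label{ends}
\begin{gathered}
\rho_L=\frac{(1-c_d^2)(1+1/n)}{1+(d-1)c_d^2},\qquad
\rho_U=\frac{(1-c_d^2)\{1+1/(n\delta_\ast)\}}{1+(d-1)c_d^2},\\
\delta_\ast=\frac{J(n)^{-2}-1}{nd},\qquad
J(x)=\frac{d-2}2\int_0^1\frac{u^{(d-4)/2}}{\sqrt{1+xd(1-u)}}\,\mathrm du.
\end{gathered}
\end{equation}
In their notation, $c_d^2$ is $\alpha_d$ and $J(n)$ is $\lim_{\rho\uparrow1}I(\rho)$.

\begin{theorem}\label{main}
For each $d\ge5$ there is a number $m_d$, with
\[
\max\{2,d-4\}<m_d<d-2,
\]
such that for every $n\ge1$ the point $\rho^\ast=(1+1/n)/m_d$ lies in $(\rho_L,1)$ and
\[
H(\rho)\ \begin{cases}
<0&\text{if }-1/(d-1)<\rho<\rho^\ast,\\
=0&\text{if }\rho=\rho^\ast,\\
>0&\text{if }\rho^\ast<\rho<1.
\end{cases}
\]
In addition, $H$ is strictly increasing on $(0,1)$.
\end{theorem}

The theorem gives the exact dependence of the threshold on $n$, and shows that $\rho^\ast\sim(1+1/n)/d$ as $d\to\infty$, uniformly in $n$. It contains every assertion of Theorem 1 of \citet{GBP} except $\rho^\ast<\rho_U$.

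A counterexample to that inequality is easy to check. Take $d=5$ and $n=20$. Then \eqref{ends} gives
\[
J(20)<\frac32\int_0^1\frac{\mathrm du}{10\sqrt{1-u}}=0.3,\qquad
\rho_U=\frac15+\frac1{J(20)^{-2}-1}<0.3,
\]
whereas $\rho^\ast>1.05/3=0.35$. In fact the inequality never holds.

\begin{proposition}\label{false}
For every $d\ge5$ and $n\ge1$, one has $\rho_U<\rho^\ast$.
\end{proposition}

The earlier argument bounds $\rho^\ast$ in terms of $\inf_\rho\{1-u_0(\rho)\}$, where $u_0(\rho)$ is a mean-value point. It then identifies this infimum with the explicit constant $\delta_\ast$ by asserting that $u_0$ is increasing. That identification is the step that fails. Proposition \ref{false} plays no part in our proof of Theorem \ref{main}. It shows that no true case of the original statement has been omitted.

Proposition \ref{risk} also covers an increase in the eigenvalue belonging to $1_d$.

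\begin{corollary}\label{pert}
Let $\Sigma=\Sigma_d(\rho)+(\nu/d)1_d1_d^\T$ with $\nu\ge0$. Then
\[
R(\hat\mu_\HB,\Sigma)<R(\hat\mu_\PHB,\Sigma)
\quad\text{if and only if}\quad
\rho>\rho^\ast-\frac\nu d\Big(1-\frac1{m_d}\Big).
\]
\end{corollary}

For $\rho>0$, this is the perturbation in Theorem 2 of \citet{GBP}, where a sufficient condition is stated for a bounded range of $\nu$. The upper endpoint in that theorem tends to $\rho_U$ as $\nu\downarrow0$, so it also needs correction for small $\nu$.

\section{Numerical Study}

The values in this section are illustrations and are not used in any proof. With $t=xd$, the function $F$ equals
\[
\frac3{2t}\bigg\{\frac{(1+t)\arctan\sqrt t}{\sqrt t}-1\bigg\}\quad(d=5),\qquad
\frac{4(1+2\sqrt{1+t})}{3(1+\sqrt{1+t})^2}\quad(d=6)
\]
for $x>0$. Solving $F(x)=c_d$ and setting $m_d=1+1/x$ gives $m_5\approx2.279$ and $m_6\approx3.130$. These lead to the following values.

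\begin{center}
\begin{tabular}{cccccc}
\hline
$d$&$n$&$\rho_L$&$\rho_U$&$\rho^\ast$&Interval from Theorem \ref{main}\\
\hline
5&1&0.400&0.844&0.878&$(2/3,\ 1)$\\
5&20&0.210&0.245&0.461&$(0.35,\ 0.525)$\\
6&1&0.230&0.571&0.639&$(0.5,\ 1)$\\
6&20&0.120&0.147&0.335&$(0.2625,\ 0.525)$\\
\hline
\end{tabular}
\end{center}

The interval narrows quickly with the dimension. For $d=100$ and $n=20$ it gives $0.0107<\rho^\ast<0.0110$. \citet{GBP} report $0.0631$ for this case, but the accompanying left endpoint $-0.0526\approx-1/19$ suggests that their value refers to $d=20$.

\section{Discussion}

Under compound symmetry, the correlation and the sample size affect the ranking of the two estimators only through $1+xd$. This is the ratio of the marginal variance along $1_d$ to the marginal variance in any orthogonal direction. As the ratio grows, the component along $1_d$ inflates the denominator of the James--Stein factor and weakens the shrinkage in every direction. The hierarchical estimator removes that component, at the price of replacing $d-2$ by $d-3$. The equation $F(x)=c_d$ balances these two effects.

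\section*{Appendix}

We first prove Proposition \ref{risk} and Theorem \ref{main}; these two proofs form the whole of the main argument. The corollary and the general disproof of the earlier upper bound follow.

\subsection*{Proof of Proposition \ref{risk}:}

Let $X=\sqrt n(\bar Y_1,\dots,\bar Y_d)^\T$ and $Q=I_d-1_d1_d^\T/d$. Both estimators in \eqref{est} have the form
\[
\sqrt n\,\hat\mu=X-(k-2)PX/\|PX\|^2,
\]
where $P$ is an orthogonal projection of rank $k$. Here $(P,k)=(I_d,d)$ for PHB and $(P,k)=(Q,d-1)$ for HB. Given $\mu$, apply \eqref{js} in the range of $P$; the orthogonal complement contributes $d-k$. Averaging over $\mu$ gives
\begin{equation}\label{avg}
nR(\hat\mu,\Sigma)=d-(k-2)^2E\|PX\|^{-2},\qquad X\sim N_d(0,I_d+n\Sigma).
\end{equation}
The covariance of $X$ has eigenvalue $a(1+xd)$ along $1_d$ and eigenvalue $a$ on the orthogonal complement. Let $Z_1,\dots,Z_d$ be the standardized coordinates of $X$ in an orthonormal basis beginning with $1_d/\sqrt d$. Then
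\[
\|QX\|^2=a(Z_2^2+\dots+Z_d^2),\qquad \|X\|^2=aS(1+xW).
\]
Substitute these in \eqref{avg}, and use $E(1/\chi^2_k)=1/(k-2)$ and the independence of $S$ and $W$. \qed

\subsection*{Proof of Theorem \ref{main}:}

Proposition \ref{risk} applies with $a=1+n(1-\rho)$ and $x=n\rho/a$. Since $1+x=(n+1)/a$, the variable $x$ is strictly increasing in $\rho$, and
\begin{equation}\label{H}
\rho=\Big(1+\frac1n\Big)\frac{x}{1+x},\qquad
H(\rho)=\frac{d-2}{n(n+1)}\,(1+x)\{c_d-F(x)\}.
\end{equation}
Since $0<W\le d$ almost surely, $F$ is strictly decreasing and may be differentiated under the expectation.

\medskip\noindent\emph{Step 1: solving $F(x)=c_d$.}
For $x>0$, Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{mom} give
\[
F(x)>\frac1{1+x},\qquad
1-F(x)=E\frac{xW}{1+xW}\ge\frac{x(EW)^2}{E\{W(1+xW)\}}>\frac x{1+3x}.
\]
Hence $F(1/(d-3))>c_d$, and $F(1/(d-5))<c_d$ when $d\ge6$. When $d=5$, the variable $\sqrt{W/5}$ has density $\frac32(1-u^2)$ on $(0,1)$ and mean $3/8$. In that case Cauchy--Schwarz gives
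\[
1-F(1)=E\frac W{1+W}\ge\frac{(E\sqrt W)^2}{E(1+W)}=\frac{45}{128}>\frac13,
\]
so $F(1)<c_5$. Thus $F(x)=c_d$ has exactly one solution $x_d$, and $\max\{1,d-5\}<1/x_d<d-3$.

\medskip\noindent\emph{Step 2: the sign of $H$.}
Put $m_d=1+1/x_d$, which satisfies the stated bounds. By \eqref{H}, $x_d$ corresponds to $\rho^\ast=(1+1/n)/m_d$, and $H(\rho)$ has the sign of $\rho-\rho^\ast$. We have $\rho^\ast<1$ because $m_d>2$. We have $\rho^\ast>\rho_L$ because $d(d-3)>2d-5$, so that
\[
\frac{1+1/n}{\rho_L}=1+\frac{d(d-3)^2}{2d-5}>d-2>m_d.
\]

\medskip\noindent\emph{Step 3: monotonicity.}
If $\rho>0$, then $x>0$, and \eqref{mom} gives
\[
\{(1+x)F(x)\}'=E\frac{1-W}{(1+xW)^2}\le E\max\{1-W,0\}\le E\Big(1-\frac W3\Big)^2<\frac23\le c_d.
\]
So $(1+x)\{c_d-F(x)\}$ has a positive derivative. By \eqref{H}, $H$ is strictly increasing on $(0,1)$. \qed

\subsection*{Proof of Corollary \ref{pert}:}

Apply Proposition \ref{risk} with $a=1+n(1-\rho)$ and $x=n(\rho+\nu/d)/a$. The hierarchical estimator has smaller risk exactly when $x>x_d$. This rearranges to $\rho>\rho^\ast-\nu/\{d(1+x_d)\}$, and $1/(1+x_d)=1-1/m_d$. \qed

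\subsection*{Proof of Proposition \ref{false}:}

To cover all $d$ and $n$ at once we need finer bounds on $F$. The following lemma is an analogue of the Mills ratio bounds of \citet{Birnbaum} and \citet{Sampford}. Its proof uses the standard method of comparison with a first-order differential equation; see \citet{GU} and \citet{Segura} for related bounds.

\begin{lemma}\label{bounds}
Let $x>0$, $p=p(x)=1/F(x)-1$ and $K=2(d-1)/(d+2)$. Then $J(x)=F(x)$ and
\[
p+p^2<x<p+Kp^2.
\]
\end{lemma}

\begin{proof}
Both $F$ and $J$ are analytic on $(-1/d,\infty)$. Expanding the integrands and using beta moments shows that both have Taylor coefficients $b_j=(-d)^j(1/2)_j/(d/2)_j$ at zero, where $(\cdot)_j$ denotes the rising factorial. Hence $J=F$. The recursion $(d+2j)b_{j+1}=-d(2j+1)b_j$ also gives
\[
LF=d-2,\qquad\text{where}\quad Lf=2x(1+xd)f'+(d-2+xd)f.
\]
For $\kappa>0$, let $q=q(x)>0$ solve $q+\kappa q^2=x$, and put $G=1/(1+q)$. Using $q'=1/(1+2\kappa q)$, we find
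\begin{equation}\label{res}
L(G-F)=\frac{q^2\big[(d+2)\kappa-2(d-1)+\kappa(2d\kappa-3d+4)q\big]}{(1+q)^2(1+2\kappa q)}.
\end{equation}
The bracket equals $(4-d)(1+q)<0$ when $\kappa=1$. It equals $K(d-2)(d-4)q/(d+2)>0$ when $\kappa=K$.

The function $M=x^{(d-2)/2}(1+xd)^{-(d-3)/2}$ vanishes at zero and satisfies $(Mf)'=M\,Lf/\{2x(1+xd)\}$. Integrating from zero shows that, in both cases, $G-F$ has the sign of \eqref{res}. Thus $q>p$ when $\kappa=1$, and $q<p$ when $\kappa=K$. These are the two inequalities claimed.
\end{proof}

With $p=p(x)$, define
\[
\Psi(x)=\bigg\{\frac1d+\frac1{p(2+p)}\bigg\}\bigg/\bigg(1+\frac1x\bigg).
\]
The quantity $p(2+p)=F(x)^{-2}-1$ equals $nd\delta_\ast$ at $x=n$ and $c_d^{-2}-1$ at $x=x_d$. By \eqref{ends} and the formula $\rho^\ast=(1+1/n)/(1+1/x_d)$,
\[
\rho_U/\rho^\ast=\Psi(n)/\Psi(x_d).
\]
It is therefore enough to prove $\Psi(n)<3/7<\Psi(x_d)$.

At $x=x_d$ we have $p=1/(d-3)\le1/2$ and $1/d=p/(1+3p)$. The bound $x>p+p^2$ gives
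\[
\Psi(x_d)-\frac37>\frac{(1+p)(1+3p+2p^2+p^3)}{D}-\frac37
=\frac{(1-2p)(1+3p+5p^2+p^3)}{7D}\ge0,
\]
where $D=(1+3p)(2+p)(1+p+p^2)$.

At $x=n$ we have $p+Kp^2>n\ge1$. The number $p_1=(d+2)/(2d+2)$ satisfies $p_1+Kp_1^2=d(d+2)/(d+1)^2<1$, so $p>p_1$. The function
\[
g(v)=\frac1{v(2+v)}-\frac3{7(v+Kv^2)}=\frac{1/v+7K-3}{7(2+v)(1+Kv)}
\]
decreases on $(0,\infty)$, since its numerator is positive and decreasing and its denominator is increasing. Consequently
\[
\frac1{p(2+p)}-\frac3{7n}<g(p)<g(p_1)
=\frac37-\frac1d-\frac{2d^3+5d^2-53d-66}{7d(d+2)(5d+6)}.
\]
For $d\ge5$ the last numerator is at least $22d-66>0$. The left side is thus less than $3/7-1/d$, which is the inequality $\Psi(n)<3/7$. \qed

\end{document}
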